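\documentclass[11pt]{article}

\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[square,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\minecc}{\textsc{MinECC}}
\newcommand{\submp}{\textsc{Sub-MP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\RR}{\textsf{RandomRecolor}}
\newcommand{\LR}{\textsf{LocalRatioRecolor}}

\title{A Combinatorial $(2-2/k)$-Approximation\\ for Submodular Multiway Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Submodular multiway partition asks for a division of a ground set among $k$ terminals that minimizes the sum of a nonnegative submodular function over the parts. It contains edge-colored clustering and hypergraph multiway cut. The best constant factor attainable with polynomially many value queries is $2-2/k$. This factor was known through a convex relaxation, while the best published combinatorial algorithm has factor $k-1$. We attain $2-2/k$ combinatorially. Our algorithm is a random walk that recolors one node at a time, guided by submodular minimizations. With $n$ non-terminal nodes, it reaches this factor in $O(n^2)$ expected steps, and it can be derandomized in polynomial time. For $k\ge3$ and large $n$, polynomially many further steps of the random walk go below the integrality gap of the relaxation, by $\Omega(\log n/n)$.
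\end{abstract}

\section{Introduction}
Clustering with $k$ known categories often amounts to giving each object one of $k$ colors so that few multiway interactions are disrupted. In minimum edge-colored clustering (\minecc{})~\cite{amburg}, a hyperedge is disrupted when one of its nodes misses the hyperedge's color. In hypergraph multiway cut, it is disrupted when its nodes receive different colors. Both objectives are instances of \emph{submodular multiway partition} (\submp{})~\cite{zhao}. The input to this problem is a nonnegative submodular function $f$ on a set $V$, along with terminals $s_1,\dots,s_k\in V$. The goal is a partition $(A_1,\dots,A_k)$ of $V$ with $s_j\in A_j$ that minimizes $\sum_j f(A_j)$.

For all three problems, the factor $2-2/k$ was first obtained by solving and rounding a global convex relaxation. Han and Veldt~\cite{hanveldt} recently obtained it for \minecc{} from a minimum $s$-$t$ cut. They showed that the requirement that a node has exactly one color can be weakened to the \emph{color-pair} requirement that it does not have two. We ask whether pairwise conflicts between colors can drive a combinatorial algorithm for every submodular objective, and we show that they can.

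\textbf{Related work.}
The isolating cut algorithm of Dahlhaus et al.~\cite{dahlhaus} is a combinatorial $(2-2/k)$-approximation for multiway cut in graphs. For node-weighted multiway cut, which is approximation-equivalent to the hypergraph problem, Garg et al.~\cite{garg} obtained the same factor from a half-integral linear program, and Hirai~\cite{hirai} later solved that program combinatorially. Zhao et al.~\cite{zhao} analyzed greedy splitting for \submp{}. It has factor $2-2/k$ when $f$ is symmetric or monotone, but its guarantee for general $f$ is $k-1$. To our knowledge this remains the best published combinatorial bound.

Chekuri and Ene~\cite{chekuriene} suggested that a constant factor for \submp{} would need a mathematical programming relaxation. They obtained factor $2$ from a relaxation based on the Lov\'asz extension. Ene, Vondr\'ak, and Wu~\cite{evw} improved this to $2-2/k$, and proved that for fixed $k\ge3$ every smaller constant requires exponentially many value queries. The relaxation has integrality gap $2-2/k$ already for \minecc{}~\cite{veldt}. More recent work treats restricted functions, including approximation for monotone functions~\cite{bi} and parameterized algorithms for symmetric ones~\cite{huynh}.

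\textbf{Our contributions.}
We give a combinatorial $(2-2/k)$-approximation for \submp{}. It does not form a relaxation of the partition problem. Its only optimization subroutine is submodular function minimization, for which we use the combinatorial algorithm of Schrijver~\cite{schrijver}.

Let $k\ge3$, and let $n$ be the number of non-terminals. Our main algorithm keeps a coloring of the nodes. In each iteration it performs $O(\log n)$ minimizations, records a partition, and recolors at most one node. A single run satisfies all of the following bounds (Theorem~\ref{thm:main}).
\begin{itemize}
\item It reaches factor $2-2/k+\varepsilon$ in $O(n/\varepsilon)$ expected iterations, for $0<\varepsilon\le1$.
\item It reaches factor $2-2/k$ in $O(n^2)$ expected iterations.
\item It reaches factor $2-2/k-\delta$ in $O(n^2e^{9\delta n})$ expected iterations, for $0<\delta\le1/6$.
\end{itemize}
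None of these bounds depends on $k$. For each constant $c$ and large $n$, the last one gives factor $2-2/k-c\ln n/n$ in randomized polynomial time. This is a lower-order improvement on the factor in~\cite{evw}, and it lies below the integrality gap. We also give two deterministic algorithms. One attains $2-2/k+\varepsilon$ with $O(kn^2/\varepsilon)$ minimizations (Theorem~\ref{thm:lr}), and the other attains $2-2/k$ with $O(k^3n^5)$ minimizations (Theorem~\ref{thm:det}). We do not claim that these algorithms are faster than cutting-plane methods for the relaxation, or than the specialized algorithms for hypergraphs.

The main new ingredient is Theorem~\ref{thm:votes}. From any coloring, it extracts either a good partition or a distribution on single-node recolorings of which at least half agree with an optimal solution. We then argue as in Papadimitriou's random walk for 2-SAT~\cite{papadimitriou}. That walk was extended to clauses with half of their literals true by Austrin et al.~\cite{agh}, and to unfavorable drift by Sch\"oning~\cite{schoening}.

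\section{Preliminaries}
\label{sec:prelim}
A function $f\colon 2^V\to\mathbb{R}$ is \emph{submodular} if $f(A)+f(B)\ge f(A\cap B)+f(A\cup B)$ for all $A,B\subseteq V$. We access $f$ through value queries, and count arithmetic operations and comparisons at unit cost. Let $T=\{s_1,\dots,s_k\}$ and $n=|V\setminus T|\ge1$. We assume $k\ge3$, since the case $k=2$ is a single submodular minimization. By a \emph{partition} we mean a partition $A=(A_1,\dots,A_k)$ of $V$ with $s_j\in A_j$ for all $j$. Let $\cost(A)=\sum_j f(A_j)$, and let $\OPT$ be the least cost of a partition. We call $A$ \emph{$\alpha$-approximate} if $\cost(A)\le\alpha\,\OPT$. For a vector $z$ we write $z(S)=\sum_{u\in S}z(u)$.

\textbf{Edge-colored clustering as a special case.}
Given a hypergraph with edge colors $\ell(e)$ and weights $w(e)$, add a terminal for each color. Let $f(S)$ be the total weight of the edges $e$ with $s_{\ell(e)}\in S$ and $e\not\subseteq S$. This function is submodular, and the cost of a partition is the weight of its unsatisfied edges.

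\textbf{Normalization.}
Subtract $f(\emptyset)$ from every value of $f$, and subtract a further $f(V)-f(\emptyset)$ on the sets containing $s_1$. The new function is submodular. The cost of every partition drops by the same amount, $f(V)+(k-1)f(\emptyset)\ge0$. So for $\alpha\ge1$, an $\alpha$-approximate partition for the new function is also one for the original. From now on we assume
\[
f(\emptyset)=f(V)=0,
\]
and we allow $f$ to take negative values. We use the following standard inequality repeatedly.

\begin{lemma}
\label{lem:uncross}
If $g$ is submodular, $A_1,\dots,A_m$ are pairwise disjoint, and $Y$ is any set, then
\[
g(Y)+\sum_{j} g(A_j)\;\ge\; g\Big(Y\cup\bigcup_j A_j\Big)+\sum_j g(A_j\cap Y).
\]
\end{lemma}
\begin{proof}
Let $Y_0=Y$ and $Y_j=Y_{j-1}\cup A_j$. Disjointness gives $A_j\cap Y_{j-1}=A_j\cap Y$. Hence $g(Y_{j-1})+g(A_j)\ge g(Y_j)+g(A_j\cap Y)$. Sum over $j$.
\end{proof}

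Taking $Y=\emptyset$ shows that $g$ is subadditive on disjoint sets when $g(\emptyset)=0$. In particular, every partition has cost at least $f(V)=0$.

\textbf{Submodular minimization.}
Let $g$ be submodular on a set $G$, with $g(\emptyset)=0$. An ordering $\pi=(u_1,u_2,\dots)$ of $G$ defines the \emph{greedy vector}
\[
g^\pi(u_t)=g(\{u_1,\dots,u_t\})-g(\{u_1,\dots,u_{t-1}\}).
\]
It satisfies $g^\pi(S)\le g(S)$ for all $S\subseteq G$, with equality for $S=G$~\cite{edmonds}.

\begin{theorem}[Edmonds~\cite{edmonds}, Schrijver~\cite{schrijver}]
\label{thm:sfm}
There is a combinatorial algorithm, using $|G|^{O(1)}$ value queries and arithmetic operations, that finds a minimizer of $g$. It also finds orderings $\pi$ and convex weights $\lambda_\pi$ such that $y=\sum_\pi\lambda_\pi g^\pi$ satisfies $\sum_{u\in G}\min\{y(u),0\}=\min_S g(S)$.
\end{theorem}

A \emph{minimization} means one call to this algorithm. Minimizing over the sets that lie between two given sets is a minimization on a smaller ground set. Every call below has at most $n$ free elements, and its function can be evaluated with $O(k)$ queries to $f$.

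\section{A Randomized $(2-2/k)$-Approximation}
\label{sec:random}
This section develops the recoloring algorithm. We first choose one color to serve as a default. We then show how a coloring by the other $k-1$ colors yields a partition, a vector of node prices, and a distribution on recolorings.

\textbf{Key challenge.}
In \minecc{}, leaving a node uncolored never lowers the cost, which is why the color-pair constraints of~\cite{hanveldt} give a useful lower bound. This fails for general $f$. For example, let $f(S)$ count the arcs leaving $S$ in a star whose center has one arc to each terminal. Then $\OPT=k-1$, yet the disjoint sets $\{s_j\}$ cost nothing. Subtracting node prices from $f$ can remove the incentive to leave nodes out, but finding the best prices is the dual of the convex relaxation we want to avoid. We instead compute prices that are adequate for the current coloring, and we use their defects to decide which node to recolor.

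\subsection{Isolating cuts and the default color}
\label{subsec:isolate}
This step adapts the isolating cuts of Dahlhaus et al.~\cite{dahlhaus}. Let $\kappa(S)=f(S)+f(V\setminus S)$, a symmetric submodular function. For each $j$, find a set $M_j$ that minimizes $\kappa$ subject to $M_j\cap T=\{s_j\}$. Submodularity applied to $M_i$ and $V\setminus M_j$, together with symmetry, gives
\[
\kappa(M_i\setminus M_j)+\kappa(M_j\setminus M_i)\le\kappa(M_i)+\kappa(M_j)\qquad(i\ne j).
\]
So both differences are again minimizers. After making this replacement once for each pair, the sets $M_j$ are pairwise disjoint. Renumber the terminals so that
\[
I:=\kappa(M_k)=\max_j\kappa(M_j).
\]
The \emph{isolating partition} has parts $M_1,\dots,M_{k-1}$, and gives all remaining nodes to $s_k$.

\begin{lemma}
\label{lem:isolate}
The isolating partition has cost at most $(k-1)I$, and $I\le\OPT$. Moreover, some optimal partition $O$ has $M_k\subseteq O_k$.
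\end{lemma}
\begin{proof}
The function $S\mapsto f(V\setminus S)$ is submodular and vanishes at $\emptyset$, so it is subadditive on disjoint sets. The last part of the isolating partition therefore costs at most $\sum_{j<k}f(V\setminus M_j)$. The total is at most $\sum_{j<k}\kappa(M_j)\le(k-1)I$.

Let $A$ be an optimal partition. Subadditivity gives $I\le\kappa(A_k)\le\sum_j f(A_j)=\OPT$. Now write $M=M_k$, and define $O_k=A_k\cup M$ and $O_j=A_j\setminus M$ for $j<k$. Submodularity and Lemma~\ref{lem:uncross} give
\begin{align*}
f(M)+f(A_k)&\ge f(M\cap A_k)+f(O_k),\\
f(V\setminus M)+\sum_{j<k}f(A_j)&\ge f\big(V\setminus(M\cap A_k)\big)+\sum_{j<k}f(O_j).
\end{align*}
Adding them, $I+\OPT\ge\kappa(M\cap A_k)+\cost(O)\ge I+\cost(O)$. So $O$ is optimal.
\end{proof}

We record the isolating partition and then merge all of $M_k$ into the single element $s_k$. This preserves submodularity, and by Lemma~\ref{lem:isolate} it preserves $\OPT$. We keep the name $V$ for the merged ground set, and let
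\[
N=V\setminus T,\qquad W=V\setminus\{s_k\}.
\]
Note that $|N|\le n$. Call a set $X$ \emph{admissible} if $\{s_1,\dots,s_{k-1}\}\subseteq X\subseteq W$. By the choice of $M_k$,
\begin{equation}
\label{eq:iso}
f(X)+f(V\setminus X)\ge I\quad\text{for every admissible $X$, with equality for $X=W$.}
\end{equation}

\subsection{Trimming and prices}
\label{subsec:prices}
A \emph{coloring} is a map $P\colon N\to\{1,\dots,k-1\}$. Its regions $P_j=\{s_j\}\cup P^{-1}(j)$, for $j<k$, are disjoint and cover $W$. We \emph{trim} $P$ by moving the best possible set of nodes to the default color $k$. Formally, let
\begin{equation}
\label{eq:val}
\val(P)=\min_{X\text{ admissible}}\Big\{\sum_{j<k}f(P_j\cap X)+f(V\setminus X)\Big\}.
\end{equation}
The expression in braces is submodular in $X$, so one minimization finds a minimizer $X^*$. The \emph{trimmed partition} $(P_1\cap X^*,\dots,P_{k-1}\cap X^*,V\setminus X^*)$ has cost $\val(P)$. Trimming is an expansion move in the sense of Boykov et al.~\cite{boykov}. The default color plays the role of the unallocated set in the rounding of Chekuri and Ene~\cite{chekuriene}.

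The next lemma finds a single price vector that certifies both~\eqref{eq:iso} and~\eqref{eq:val}. Having both certificates at once is what will give $2-2/k$ instead of $2$. The proof is an application of Frank's discrete separation theorem~\cite{frank}, which we carry out through Theorem~\ref{thm:sfm}.

\begin{lemma}
\label{lem:prices}
Given $P$ and $\val(P)$, one minimization finds $z\in\mathbb{R}^V$ such that the submodular function $h(S)=f(S)-z(S)$ has the following properties.
\begin{enumerate}
\item[(a)] $z(V)=0$, and $h(S)\ge0$ for every $S\subseteq V$.
\item[(b)] $\sum_{j<k}h(P_j\cap X)\ge\val(P)$ for every admissible $X$.
\item[(c)] $h(X)\ge I$ for every admissible $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
For admissible $X$, define
\[
\psi_1(X)=\sum_{j<k}f(P_j\cap X)-\val(P),\qquad \psi_2(X)=f(X)-I,\qquad \psi=\min\{\psi_1,\psi_2\}.
\]
Both $\psi_1$ and $\psi_2$ are submodular. Applying Lemma~\ref{lem:uncross} to the sets $P_j\cap X$, whose union is $X$, gives
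\[
\psi_1(X)+\psi_2(Y)\ge\psi_1(X\cap Y)+\psi_2(X\cup Y)
\]
for all admissible $X,Y$. Thus $\psi(X)+\psi(Y)\ge\psi(X\cap Y)+\psi(X\cup Y)$, whichever of $\psi_1,\psi_2$ attains the minimum at $X$ and at $Y$. So $\psi$ is submodular.

By~\eqref{eq:iso} and~\eqref{eq:val}, we have $\psi(X)+f(V\setminus X)\ge0$ for every admissible $X$, and $\psi(W)=-f(\{s_k\})$. For $U\subseteq N$, let
\[
a(U)=f(U\cup\{s_k\})-f(\{s_k\}),\qquad b(U)=\psi(W\setminus U)-\psi(W).
\]
These functions are submodular and vanish at $\emptyset$, and $a+b\ge0$. Apply Theorem~\ref{thm:sfm} to $a+b$. Its minimum is $0$, so we obtain orderings $\pi$ of $N$ and convex weights with
\begin{equation}
\label{eq:nonneg}
\sum_\pi\lambda_\pi\,(a^\pi+b^\pi)\ge0\quad\text{in every coordinate.}
\end{equation}
Extend each $\pi$ to the ordering $\bar\pi=(s_k,\pi,s_1,\dots,s_{k-1})$ of $V$, and let $z=\sum_\pi\lambda_\pi f^{\bar\pi}$. Since $z$ is an average of greedy vectors of $f$, we have $z(S)\le f(S)$ for all $S$ and $z(V)=f(V)=0$. This proves (a).

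By construction, $z(s_k)=f(\{s_k\})$, and $z$ agrees with $\sum_\pi\lambda_\pi a^\pi$ on $N$. So~\eqref{eq:nonneg} gives $-z(U)\le\sum_\pi\lambda_\pi b^\pi(U)\le b(U)$ for all $U\subseteq N$. For an admissible set $X=W\setminus U$, it follows that
\[
z(X)=-z(U)-z(s_k)\le b(U)+\psi(W)=\psi(X).
\]
The inequality $z(X)\le\psi_1(X)$ is (b), and the inequality $z(X)\le\psi_2(X)$ is (c).
\end{proof}

Since $z(V)=0$, every partition $A$ satisfies $\cost(A)=\sum_j h(A_j)$.

\subsection{Votes}
\label{subsec:votes}
Fix a coloring $P$ and the function $h$ from Lemma~\ref{lem:prices}. We assume $\val(P)>0$. Otherwise the trimmed partition is optimal, and each of our algorithms stops and returns it. For $j<k$ and $P_j\subseteq Q\subseteq N\cup\{s_j\}$, let
\[
m_j(Q)=\min\{h(S)\colon s_j\in S\subseteq Q\}.
\]
This is the least that color $j$ can pay when it is confined to $Q$. The function $m_j$ is nonnegative and nonincreasing. It is also submodular: if $S$ and $S'$ attain $m_j(Q)$ and $m_j(Q')$, then $S\cap S'$ and $S\cup S'$ are feasible for $Q\cap Q'$ and $Q\cup Q'$.

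The union of sets attaining the values $m_j(P_j)$ is admissible. So Lemma~\ref{lem:prices}(b) and (a) give
\[
\val(P)\le\sum_{j<k}m_j(P_j)\le\sum_{j<k}h(P_j\cap X^*)=\val(P)-h(V\setminus X^*)\le\val(P).
\]
Equality holds throughout, and therefore
\begin{equation}
\label{eq:shares}
m_j(P_j)=h(P_j\cap X^*)\qquad\text{and}\qquad\sum_{j<k}m_j(P_j)=\val(P).
\end{equation}

For each color $j<k$, list $N\setminus P_j$ in any fixed order $u_1,u_2,\dots$, and let $Q_j^t=P_j\cup\{u_1,\dots,u_t\}$. The \emph{vote} of color $j$ at node $u_t$ is
\begin{equation}
\label{eq:vote}
v_P(u_t,j)=\frac{m_j(Q_j^{t-1})-m_j(Q_j^{t})}{\val(P)}\;\ge\;0.
\end{equation}
We set $v_P(u,j)=0$ when $P(u)=j$, so a color votes only at nodes that it does not hold. Together, the two inequalities below say that a cheap partition must agree with a large share of the votes.

\begin{theorem}
\label{thm:votes}
For every coloring $P$ with $\val(P)>0$ and every partition $A$,
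\[
\sum_{j<k}\ \sum_{u\in A_j\cap N}v_P(u,j)\ge1-\frac{\cost(A)}{\val(P)}
\qquad\text{and}\qquad
\sum_{j<k}\ \sum_{u\in N}v_P(u,j)\le1-\frac{I}{\val(P)}.
\]
\end{theorem}
\begin{proof}
Fix $j<k$. Starting from $P_j$, add the nodes of $A_j\setminus P_j$ in the order $u_1,u_2,\dots$. Just before $u_t$ is added, the current set is contained in $Q_j^{t-1}$. By submodularity of $m_j$, adding $u_t$ lowers $m_j$ by at most $m_j(Q_j^{t-1})-m_j(Q_j^t)$. Hence
\[
h(A_j)\ge m_j(P_j\cup A_j)\ge m_j(P_j)-\val(P)\sum_{u\in A_j\cap N}v_P(u,j).
\]
Sum this over $j<k$. The left side is at most $\cost(A)$ because $h(A_k)\ge0$. With~\eqref{eq:shares}, this proves the first inequality.

For the second, let $B_j$ attain $m_j(N\cup\{s_j\})$. The votes of color $j$ telescope to $(m_j(P_j)-h(B_j))/\val(P)$. Since $h$ is nonnegative and submodular, it is subadditive on arbitrary sets. The set $\bigcup_{j<k}B_j$ is admissible, so Lemma~\ref{lem:prices}(c) gives
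\[
\sum_{j<k}h(B_j)\ge h\Big(\bigcup_{j<k}B_j\Big)\ge I.
\]
Using~\eqref{eq:shares} again completes the proof.
\end{proof}

For the rest of the paper, fix an optimal partition $O$ of the merged instance, and write $O(u)=j$ when $u\in O_j$. The vote $v_P(u,j)$ is \emph{correct} if $O(u)=j$, and \emph{incorrect} otherwise. Define the distance
\[
D(P)=\big|\{u\in N\colon O(u)\ne k\text{ and }P(u)\ne O(u)\}\big|.
\]
Let $\alpha^*=2-2/k$. For a target factor $\alpha>1$, let
\begin{equation}
\label{eq:pq}
p=1-\frac1\alpha,\qquad q=\frac1\alpha-\frac1{k-1},\qquad\text{so that}\qquad p-q=\frac{k}{k-1}\cdot\frac{\alpha-\alpha^*}{\alpha}.
\end{equation}

\begin{lemma}
\label{lem:bias}
Suppose the isolating partition is not $\alpha$-approximate. Then $q>0$. If also $\val(P)>\alpha\,\OPT$, then $D(P)\ge1$, the correct votes sum to at least $p$, and the incorrect votes sum to at most $q$.
\end{lemma}
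\begin{proof}
Lemma~\ref{lem:isolate} gives $\alpha\,\OPT<(k-1)I\le(k-1)\OPT$. Thus $\OPT>0$ and $\alpha<k-1$, so $q>0$.

Now let $\val(P)>\alpha\,\OPT$. If $D(P)=0$, then choosing $X=V\setminus O_k$ in~\eqref{eq:val} yields the partition $O$. This would give $\val(P)\le\OPT$, so $D(P)\ge1$. By Theorem~\ref{thm:votes} with $A=O$, the correct votes sum to at least $1-\OPT/\val(P)\ge p$. Subtracting the first inequality of that theorem from the second, the incorrect votes sum to at most
\[
\frac{\OPT-I}{\val(P)}\le\frac{\OPT-I}{\alpha\,\OPT}\le\frac1\alpha-\frac1{k-1}=q.\qedhere
\]
\end{proof}

\subsection{The recoloring algorithm}
\label{subsec:walk}
Algorithm~\ref{alg:random} gives node $u$ color $j$ with probability $v_P(u,j)$, and with the remaining probability leaves $P$ unchanged. It does so without computing all the votes. Indeed, by~\eqref{eq:shares} it picks color $j$ with probability $m_j(P_j)/\val(P)$, and it then picks $u_t$ exactly when $m_j(Q_j^t)\le\theta<m_j(Q_j^{t-1})$.

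\begin{algorithm}[t]
\caption{\RR{}}
\label{alg:random}
\begin{algorithmic}
\State \textbf{Input:} An instance of \submp{} and a number of iterations $L$
\State \textbf{Output:} A partition
\State Record the isolating partition and merge $M_k$ into $s_k$
\State Let $P$ be any coloring
\For{$L$ iterations}
  \State Find $X^*$ and $\val(P)$, and record the trimmed partition
  \State Compute $h$ by Lemma~\ref{lem:prices}
  \State Pick $j<k$ with probability $h(P_j\cap X^*)/\val(P)$
  \State Pick $\theta$ uniformly from $[0,\,h(P_j\cap X^*))$
  \State Binary search for the least $t$ with $m_j(Q_j^t)\le\theta$
  \If{such a $t$ exists}
    \State $P(u_t)\gets j$
  \EndIf
\EndFor
\State \Return the cheapest recorded partition
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Run Algorithm~\ref{alg:random} with no limit on the number of iterations. Let $\tau_\alpha$ be the number of iterations at whose end no $\alpha$-approximate partition has been recorded. Then
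\[
\mathbb{E}[\tau_\alpha]\le
\begin{cases}
3n/\varepsilon & \text{if }\alpha=2-2/k+\varepsilon\text{ with }0<\varepsilon\le1,\\
2n(n+1) & \text{if }\alpha=2-2/k,\\
7n^2e^{9\delta n} & \text{if }\alpha=2-2/k-\delta\text{ with }0<\delta\le1/6.
\end{cases}
\]
\end{theorem}
\begin{proof}
If the isolating partition is $\alpha$-approximate, then $\tau_\alpha=0$. Assume it is not, and let $\rho=q/p>0$. Define
\[
\Delta_d=\frac1p\sum_{i=0}^{n-d}\rho^i\quad(1\le d\le n),\qquad\Delta_{n+1}=0,\qquad\phi(d)=\sum_{i=1}^{d}\Delta_i\quad(0\le d\le n).
\]
These numbers are nonnegative, and $p\Delta_d-q\Delta_{d+1}=1$ for $1\le d\le n$.

Consider an iteration that starts at a coloring $P$ with $\val(P)>\alpha\,\OPT$. Let $d=D(P)$, and let $P'$ be the next coloring. A positive vote $v_P(u,j)$ has $P(u)\ne j$, so following a correct vote lowers $D$ by exactly one. Following an incorrect vote raises $D$ by at most one, and $D$ never exceeds $n$. Lemma~\ref{lem:bias} therefore gives $d\ge1$ and
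\begin{equation}
\label{eq:drift}
\mathbb{E}\big[\phi(D(P'))\mid P\big]\le\phi(d)-p\Delta_d+q\Delta_{d+1}=\phi(D(P))-1.
\end{equation}
Let $P^{(i)}$ be the coloring after $i$ iterations. Then $\tau_\alpha$ is the least $i\ge0$ with $\val(P^{(i)})\le\alpha\,\OPT$. Summing~\eqref{eq:drift} over the first $\min\{L,\tau_\alpha\}$ iterations and using $0\le\phi\le\phi(n)$ gives $\mathbb{E}[\min\{L,\tau_\alpha\}]\le\phi(n)$ for every $L$. Hence $\mathbb{E}[\tau_\alpha]\le\phi(n)$. It remains to bound $\phi(n)$ using~\eqref{eq:pq}.

If $\alpha=\alpha^*+\varepsilon$, then $\alpha\le3$ and so $p-q\ge\varepsilon/3$. Each $\Delta_d$ is at most $1/(p(1-\rho))=1/(p-q)$. Thus $\phi(n)\le3n/\varepsilon$.

If $\alpha=\alpha^*$, then $\rho=1$, and $p\ge1/4$ because $\alpha^*\ge4/3$. In this case
\begin{equation}
\label{eq:quadratic}
\phi(d)=\frac{d\,(2n+1-d)}{2p},\qquad\text{so}\qquad\phi(n)\le2n(n+1).
\end{equation}

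If $\alpha=\alpha^*-\delta$, then $\alpha\ge7/6$ and $p\ge1/7$. Also $\rho-1=\frac{k}{k-1}\cdot\frac{\delta}{\alpha-1}\le9\delta$. Thus $\phi(n)\le n^2\rho^n/p\le7n^2e^{9\delta n}$.
\end{proof}

\textbf{Runtime.}
The isolating cuts take $k$ minimizations. Each iteration takes one minimization for trimming, one for the prices, and at most $\lceil\log_2(n+1)\rceil$ for the binary search. By Markov's inequality, $L=4n(n+1)$ iterations give a $(2-2/k)$-approximate partition with probability at least $1/2$. This uses $O(k+n^2\log n)$ minimizations in total. Theorem~\ref{thm:main} holds from every starting coloring, so running $t$ times as long lowers the failure probability to $2^{-t}$. The same reasoning applies to the other two cases. In particular, when $\delta=c\ln n/n\le1/6$, it suffices to run $O(n^{2+9c})$ iterations.

\section{Deterministic Algorithms}
\label{sec:det}
Both algorithms in this section compute all of the votes~\eqref{eq:vote} of a coloring. Including the trimming and the prices, this takes at most $2+(k-1)n$ minimizations.

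\subsection{Local-ratio cancellation}
Han and Veldt~\cite{hanveldt} replaced the random edge deletions in a 2-approximation for \minecc{}~\cite{veldt} by local-ratio steps, which cancel equal weights of two different colors at a node. Algorithm~\ref{alg:lr} applies the same cancellation to votes. Each node $u$ stores a residual weight $r(u)$ for its current color, and changes color when an opposing vote exceeds that weight. At a single node, this is a weighted form of the Boyer--Moore majority procedure~\cite{boyermoore}.

\begin{algorithm}[t]
\caption{\LR{}}
\label{alg:lr}
\begin{algorithmic}
\State \textbf{Input:} An instance of \submp{} and $0<\varepsilon\le1$
\State \textbf{Output:} A partition
\State Record the isolating partition and merge $M_k$ into $s_k$
\State Let $P$ be any coloring, and set $r(u)\gets0$ for all $u\in N$
\For{$\lfloor3n/\varepsilon\rfloor+1$ rounds}
  \State Record the trimmed partition of $P$, and store all votes $v\gets v_P$
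  \For{each pair $(u,j)$ with $v(u,j)>0$}
    \If{$v(u,j)>r(u)$}
      \State $P(u)\gets j$
    \EndIf
    \State $r(u)\gets|r(u)-v(u,j)|$
  \EndFor
\EndFor
\State \Return the cheapest recorded partition
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:lr}
For $0<\varepsilon\le1$, Algorithm~\ref{alg:lr} is a deterministic $(2-2/k+\varepsilon)$-approximation for \submp{}. It performs $O(kn^2/\varepsilon)$ minimizations.
\end{theorem}
\begin{proof}
There are $O(n/\varepsilon)$ rounds of $O(kn)$ minimizations each. Let $\alpha=\alpha^*+\varepsilon$, and suppose that no recorded partition is $\alpha$-approximate.

Define the score of $u\in N$ to be $r(u)$ if $P(u)=O(u)$, and $-r(u)$ otherwise. Every vote lies in $[0,1]$, so $r(u)$ stays in $[0,1]$. The total score therefore starts at $0$ and never exceeds $n$.

Consider the moment when a vote $x=v(u,j)>0$ is processed, and let $r=r(u)$. The current color of $u$ is either its color at the start of the round or the color of an earlier vote in this round. In both cases it differs from $j$. There are three possibilities.
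\begin{itemize}
\item If $j=O(u)$, the score of $u$ moves from $-r$ to $x-r$, whether or not $u$ is recolored.
\item If $P(u)=O(u)$, the score moves from $r$ to $r-x$, whether or not $u$ is recolored.
\item Otherwise, the score moves from $-r$ to $-|r-x|\ge-r-x$.
\end{itemize}
So a correct vote raises the total score by its size, and an incorrect vote lowers it by at most its size. By Lemma~\ref{lem:bias} and~\eqref{eq:pq}, every round raises the total by at least $p-q\ge\varepsilon/3$. After more than $3n/\varepsilon$ rounds the total exceeds $n$, a contradiction.
\end{proof}

\subsection{Removing the additive error}
At $\alpha=\alpha^*$ we have $p=q$, so the score above need not increase. The quadratic potential~\eqref{eq:quadratic} still decreases, and its expectation depends only on the joint colors of pairs of nodes. We can therefore follow the random walk with an explicit distribution of small support. Buchbinder and Feldman~\cite{buchbinder} used a similar device to derandomize algorithms for submodular maximization.

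\begin{theorem}
\label{thm:det}
There is a deterministic $(2-2/k)$-approximation for \submp{} that performs $O(k^3n^5)$ minimizations. Its remaining work consists of polynomially many value queries and arithmetic operations, including Gaussian elimination.
\end{theorem}
\begin{proof}
For a coloring $P$, let $\chi(P)$ be the vector with one coordinate equal to $1$ and a coordinate
\[
\mathbf{1}[P(u)=i]\cdot\mathbf{1}[P(u')=j]
\]
for all $u,u'\in N$ and $i,j<k$, where $u=u'$ is allowed. Its dimension is at most $n^2k^2$. The distance $D(P)$ is an affine function of the indicators $\mathbf{1}[P(u)=j]$. So for the function $\phi$ in~\eqref{eq:quadratic}, the potential $\phi(D(P))$ is a linear function of $\chi(P)$. Its coefficients depend on $O$, but the algorithm does not need them.

Record the isolating partition and merge $M_k$ into $s_k$. Maintain a probability distribution on at most $n^2k^2$ colorings, initially concentrated on one coloring. Perform $2n(n+1)+1$ rounds of the following two steps.
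\begin{enumerate}
\item For each $P$ in the support, record its trimmed partition and compute its votes. Then apply one step of the random walk to the distribution. Each coloring has at most $nk$ successors.
\item While the vectors $\chi(P)$ in the support are linearly dependent, find a nonzero dependence $\sum_P\gamma_P\chi(P)=0$ by Gaussian elimination. The constant coordinate forces $\sum_P\gamma_P=0$, so some $\gamma_P$ is positive. Subtract from the probabilities the largest multiple of $\gamma$ that keeps them nonnegative.
\end{enumerate}
Each subtraction in Step~2 removes a coloring from the support, and preserves both the total probability and $\mathbb{E}[\chi(P)]$. Step~2 therefore ends with at most $n^2k^2$ colorings, and leaves $\mathbb{E}[\phi(D(P))]$ unchanged. After the last round, return the cheapest recorded partition.

Suppose no recorded partition is $\alpha^*$-approximate. Then~\eqref{eq:drift} applies to every coloring treated in Step~1, so $\mathbb{E}[\phi(D(P))]$ drops by at least one in every round. This is impossible, since it always lies between $0$ and $2n(n+1)$. Finally, there are $O(n^2)$ rounds, and each performs $O(kn)$ minimizations for each of at most $n^2k^2$ colorings.
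\end{proof}

\section{Conclusions}
The optimal constant factor for submodular multiway partition can be reached without solving a convex relaxation of the problem. Submodular minimizations supply recolorings that are correct at least as often as they are incorrect, until a $(2-2/k)$-approximate partition appears.

Two quantitative questions remain. First, the random walk changes one node per iteration, whereas for \minecc{} a single cut suffices~\cite{hanveldt}. We do not know whether the factor $2-2/k+\varepsilon$ can be reached for general $f$ with a number of minimizations that is polylogarithmic in $n$. Second, for fixed $k$ and $\delta$ the factor $2-2/k-\delta$ needs exponentially many queries~\cite{evw}, but we do not know whether the exponent $O(\delta n)$ in Theorem~\ref{thm:main} has the best dependence on $\delta$.

\begin{thebibliography}{99}

\bibitem{amburg}
I.~Amburg, N.~Veldt, and A.~R. Benson.
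Clustering in graphs and hypergraphs with categorical edge labels.
In \emph{The Web Conference}, 2020.

\bibitem{agh}
P.~Austrin, V.~Guruswami, and J.~H{\aa}stad.
$(2+\varepsilon)$-Sat is NP-hard.
\emph{SIAM Journal on Computing}, 46(5), 2017.

\bibitem{bi}
R.~Bi, K.~Chandrasekaran, and S.~Joshi.
Monotone submodular multiway partition.
arXiv:2411.05255, 2024.

\bibitem{boyermoore}
R.~S. Boyer and J~S. Moore.
MJRTY: A fast majority vote algorithm.
In \emph{Automated Reasoning: Essays in Honor of Woody Bledsoe}, 1991.

\bibitem{boykov}
Y.~Boykov, O.~Veksler, and R.~Zabih.
Fast approximate energy minimization via graph cuts.
\emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 23(11), 2001.

\bibitem{buchbinder}
N.~Buchbinder and M.~Feldman.
Deterministic algorithms for submodular maximization problems.
\emph{ACM Transactions on Algorithms}, 14(3), 2018.

\bibitem{chekuriene}
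C.~Chekuri and A.~Ene.
Approximation algorithms for submodular multiway partition.
In \emph{FOCS}, 2011. arXiv:1105.2048.

\bibitem{dahlhaus}
E.~Dahlhaus, D.~S. Johnson, C.~H. Papadimitriou, P.~D. Seymour, and M.~Yannakakis.
The complexity of multiterminal cuts.
\emph{SIAM Journal on Computing}, 23(4), 1994.

\bibitem{edmonds}
J.~Edmonds.
Submodular functions, matroids, and certain polyhedra.
In \emph{Combinatorial Structures and Their Applications}, pages 69--87, 1970.

\bibitem{evw}
A.~Ene, J.~Vondr\'ak, and Y.~Wu.
Local distribution and the symmetry gap: Approximability of multiway partitioning problems.
In \emph{SODA}, 2013. arXiv:1503.03905.

\bibitem{frank}
A.~Frank.
An algorithm for submodular functions on graphs.
\emph{Annals of Discrete Mathematics}, 16, 1982.

\bibitem{garg}
N.~Garg, V.~V. Vazirani, and M.~Yannakakis.
Multiway cuts in node weighted graphs.
\emph{Journal of Algorithms}, 50(1), 2004.

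\bibitem{hanveldt}
S.~Han and N.~Veldt.
An improved combinatorial algorithm for edge-colored clustering in hypergraphs.
arXiv:2603.03273, 2026.

\bibitem{hirai}
H.~Hirai.
A dual descent algorithm for node-capacitated multiflow problems and its applications.
\emph{ACM Transactions on Algorithms}, 15(1), 2018.

\bibitem{huynh}
T.~Huynh, E.~J. Kim, S.~Oum, R.~Sharma, and M.~Soko{\l}owski.
Multiway partition is FPT for connectivity functions.
arXiv:2608.10380, 2026.

\bibitem{papadimitriou}
C.~H. Papadimitriou.
On selecting a satisfying truth assignment.
In \emph{FOCS}, 1991.

\bibitem{schoening}
U.~Sch\"oning.
A probabilistic algorithm for $k$-SAT and constraint satisfaction problems.
In \emph{FOCS}, 1999.

\bibitem{schrijver}
A.~Schrijver.
A combinatorial algorithm minimizing submodular functions in strongly polynomial time.
\emph{Journal of Combinatorial Theory, Series B}, 80(2), 2000.

\bibitem{veldt}
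N.~Veldt.
Optimal LP rounding and linear-time approximation algorithms for clustering edge-colored hypergraphs.
In \emph{ICML}, 2023. arXiv:2208.06506.

\bibitem{zhao}
L.~Zhao, H.~Nagamochi, and T.~Ibaraki.
Greedy splitting algorithms for approximating multiway partition problems.
\emph{Mathematical Programming}, 102(1), 2005.

\end{thebibliography}

\end{document}
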